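# Sharp Pointwise Error Bounds for the Unconditional Representation of the Conditional Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The unconditional representation of the conditional score (UCoS) samples the posterior of a linear inverse problem with a network that has no separate input for the measurement. Its convergence guarantee, however, is an average over the data. We determine how far this guarantee extends to one given measurement. For every prior on a Cameron–Martin ball, every forward operator and every datum, we identify the largest sampling error compatible with a training loss $\varepsilon$. The upper and lower bounds agree up to absolute constants and one posterior variance. For mildly ill-posed problems with at least $\log(1/\varepsilon)$ measurements, this error is of the order of the $\lceil\log(1/\varepsilon)\rceil$-th squared singular value, although the average error is $O(\sqrt\varepsilon)$. We also find the sharp Wasserstein exponent for Lipschitz networks, and show that the averaged rate survives a change of the data distribution exactly when the new distribution has finite Newtonian energy. Finally, a short restart phase restores the rate $\sqrt\varepsilon$ at every datum without any evaluation of the forward operator.

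## 1 Introduction

A Bayesian inverse problem is solved for the measurement that was actually recorded (Stuart, 2010). An amortized sampler is trained before this measurement exists, by minimizing a loss averaged over simulated data. Its error bounds usually inherit that average. They give no direct information about a particular scan, a noise-free test image, or an instrument with a faulty sensor.

For a general conditional score network this limitation is unavoidable, because changing the network at one value of the data leaves the loss unchanged. Schneider et al. (2025) introduced a method with more structure. In UCoS, the back-projected measurement is added to the state of the diffusion, and the network sees only the sum. Their Theorem 4.1 bounds the squared Wasserstein error, averaged over the data, by a multiple of the training loss plus discretization and truncation terms.

We ask whether the average can be removed, and at what price. After a change of variables, all UCoS trajectories solve the same stochastic differential equation, and the measurement only selects the starting point. Trajectories from different measurements soon overlap, so an error affecting one of them must appear in the loss. The size of this overlap can be computed, and it determines the answer from both sides.

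### 1.1 Related work

Diffusion models in Hilbert spaces were analyzed by Pidstrigach et al. (2024), and conditional ones by Baldassari et al. (2023). Mammadov et al. (2026) use an identity closely related to UCoS. The survey of Duong (2026) asks how error bounds behave under misspecification and varying sensors. Fu et al. (2024) treat a prescribed conditioning value through a distribution-shift coefficient of the network class.

The closest work is that of Altekrüger et al. (2023). For generators that are Lipschitz in $m$-dimensional data, they turn an averaged $W_1$ error $\tau$ into a pointwise error of order $\tau^{1/(m+1)}$. Our main theorem requires no continuity of the network, gives rates uniform in $m$, and has a matching lower bound.

Several of our tools are known. The change of time is the usual link with stochastic localization (Montanari, 2023). The Girsanov estimate follows Chen et al. (2023). Error representations through the backward equation appear in Mimikos-Stamatopoulos et al. (2024). Dupuis et al. (2026) and Giapitzakis et al. (2026) study bounds beyond path-space estimates for unconditional models. Repeated re-noising was used by Lugmayr et al. (2022) and analyzed as restart sampling by Xu et al. (2023).

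### 1.2 Main contribution

- Theorem 3.1 determines the worst-case total variation error of UCoS at a given datum. Its lower bound holds for each prior, operator and datum separately.
- Theorem 4.2 treats Lipschitz networks and the loss of Schneider et al. (2025). For operators of rank $m\ge3$, the squared Wasserstein error at a given datum has sharp order $\varepsilon^{6/(m+4)}$. Conditional networks are strictly worse.
- Theorem 4.3 characterizes the data distributions that retain the averaged rate.
- Theorem 5.1 shows that restarts recover the averaged rate at every datum with the same network.

## 2 Background

### 2.1 The inverse problem

Let $H$ be a separable Hilbert space and $\mathcal C$ an injective trace-class covariance operator. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of the Cameron–Martin space $H_{\mathcal C}$. Consider
$$Y=AX+\eta,\qquad X\sim\mu,\qquad \eta\sim\mathcal N(0,\Gamma),$$
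with $A:H\to\mathbb R^m$ bounded, $\Gamma$ positive definite and $\eta$ independent of $X$. We take $A$ to be onto, since the remaining components of the data affect neither the posterior nor UCoS. The posterior is
$$\mu^y(dx)=Z(y)^{-1}e^{-\frac12\|Ax-y\|_\Gamma^2}\mu(dx).$$

**Assumption 2.1.** The prior satisfies $\mu(|x|\le1)=1$.

This quantitative form of the hypothesis $\mu(H_{\mathcal C})=1$ is in force throughout. A ball of radius $R$ is covered by replacing $\mathcal C$ with $R^2\mathcal C$, which only rescales time and space in the sampler below.

Let $q_1\ge\dots\ge q_m>0$ be the eigenvalues of $\Gamma^{-1/2}A\mathcal CA^*\Gamma^{-1/2}$, with orthonormal eigenvectors $v_j$. Put $y_j=v_j^\top\Gamma^{-1/2}y$ and $e_j=q_j^{-1/2}\mathcal CA^*\Gamma^{-1/2}v_j$. Complete $(e_j)$ to an orthonormal basis of $H_{\mathcal C}$ by applying Gram–Schmidt to the eigenvectors of $\mathcal C$.

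The coordinates $\xi_j=\langle\mathcal C^{-1}e_j,\xi\rangle_H$ are continuous on $H$. Those of a $\mathcal C$-Wiener process $W$ are independent standard Brownian motions. We have
$$(Ax)_j=\sqrt{q_j}\,x_j,\qquad b_y:=\mathcal CA^*\Gamma^{-1}y=\sum_{j\le m}\sqrt{q_j}\,y_je_j.$$
For $x\in H_{\mathcal C}$, the series $\langle x,\xi\rangle=\sum_jx_j\xi_j$ converges $\mathcal N(0,u\mathcal C)$-almost everywhere.

### 2.2 The UCoS sampler

Let $X_t$ be the Ornstein–Uhlenbeck noising of $X$, and set
$$u=(e^t-1)^{-1},\qquad \lambda(t)=\sqrt{u(u+1)}.$$
Then $\lambda(t)X_t$ is distributed as $uX+W_u$, jointly with $X$. Define $r(\xi,u)$ as the mean of the probability measure proportional to
$$\exp\big(\langle x,\xi\rangle-\tfrac12\|Ax\|_\Gamma^2-\tfrac u2|x|^2\big)\mu(dx).$$
The set where this is defined has full measure under each $\mathcal N(0,u\mathcal C)$ and is invariant under shifts in $H_{\mathcal C}$. We set $r=0$ elsewhere. Then $|r|\le1$. Moreover, $r$ is $1$-Lipschitz along $H_{\mathcal C}$, because its derivative is the covariance of a measure on the unit ball.

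The UCoS identity (Schneider et al., 2025, Theorem 3.7) states that the conditional score equals $\lambda(t)\big(r(b_y+\lambda(t)x,u)-e^{t/2}x\big)$. Replace $r$ by a *network* $r_\theta$, by which we mean any Borel map. Run the reverse diffusion from $\mathcal N(0,(1-e^{-T})\mathcal C)$ at time $T$ down to time $\delta$. In the variable $\zeta=\lambda x$, this is
$$d\zeta_u=\mathbf 1_{\{u\ge u_0\}}\,r_\theta(b_y+\zeta_u,u)\,du+dW_u,\qquad\zeta_0=0,\qquad 0\le u\le U,\tag{1}$$
where $u_0=(e^T-1)^{-1}$ and $U=(e^\delta-1)^{-1}$. We assume $u_0\le\frac12$ and $U\ge2$, and allow $u_0=0$.

Let $\hat\mu^y_\delta$ be the law of the output $\zeta_U/\lambda(\delta)$. Its target $\mu_\delta^y$ is the posterior noised for time $\delta$. We abbreviate
$$\mathrm{TV}(y)=d_{\mathrm{TV}}(\mu_\delta^y,\hat\mu_\delta^y).$$

The network is trained on inputs $b_Y+uX+W_u$. Write $P_u$ for their law and $P^y_u$ for their law given $Y=y$. With $\Delta=r_\theta-r$, the loss is
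$$\mathcal L(r_\theta)=\int_{u_0}^U\!\!\int|\Delta(\xi,u)|^2\,P_u(d\xi)\,du.$$
The same expression with the norm of $H$, denoted $\mathcal L_H$, is $T-\delta$ times the objective of Schneider et al. (2025). The two coincide when $H=\mathbb R^n$ and $\mathcal C=I$. In general $\mathcal L_H\le\|\mathcal C\|\mathcal L$, so our lower bounds apply to both.

For $u_0=0$ and bounded networks, Girsanov's theorem and Pinsker's inequality give the averaged benchmark
$$\mathbb E\,\mathrm{TV}(Y)^2\le\tfrac14\mathcal L(r_\theta).\tag{2}$$

A *conditional network* uses an arbitrary function $r_\theta(\zeta,y,u)$ in place of $r_\theta(b_y+\zeta,u)$, in both the sampler and the loss.

## 3 The error at a given measurement

### 3.1 The mechanism in finite dimensions

We begin with an informal calculation. Up to time $a$, each observed coordinate of the trajectory stays within about $\sqrt a$ of its starting value. The training distribution gives this region mass about $a^{m/2}$. A unit error there costs $a^{1+m/2}$ in the loss and displaces the trajectory by $a$. This suggests an error of order $\varepsilon^{2/(m+2)}$.

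In general, only the coordinates with $q_j\gtrsim a$ help to hide the error. Errors at different time scales can also accumulate. The next definition accounts for both effects.

### 3.2 The sharp bound in function space

Define
$$\Phi_y(u)=\frac12\sum_{j=1}^m\left[\log\Big(1+\frac{q_j}u\Big)-\frac{q_j+uy_j^2}{q_j+u}\right]-\log Z(y)$$
and
$$\omega_y(\varepsilon)=\inf_{0<a\le1}\left\{a+\Big(\varepsilon\int_a^1e^{\Phi_y(u)}du\Big)^{1/2}\right\}.$$
The prior enters only through the evidence $Z(y)$. Also put
$$\sigma_y^2=\sup_{|w|=1}\operatorname{Var}_{\mu^y}\langle w,x\rangle,$$
which is positive unless $\mu$ is a point mass.

The quantity of interest is
$$\mathcal R_y(\varepsilon)=\sup\{\mathrm{TV}(y):\ |r_\theta|\le2,\ \mathcal L(r_\theta)\le\varepsilon\}.$$
The constraint $|r_\theta|\le2$ can be enforced by projection, which does not increase the loss.

**Theorem 3.1.** *For every $y\in\mathbb R^m$ and $\varepsilon>0$,*
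$$\sigma_y^2\big(\omega_y(\varepsilon)-8u_0\big)\ \lesssim\ \mathcal R_y(\varepsilon)\ \lesssim\ \omega_y(\varepsilon)+u_0.$$
*The implied constants are absolute. In particular, they do not depend on $H,\mathcal C,A,\Gamma,m,\mu,y$ or $\delta$.*

A network satisfies the upper bound at all data simultaneously, including data chosen after inspecting the network.

### 3.3 Rates for ill-posed problems

**Corollary 3.2.** *The following hold for sufficiently small $\varepsilon$.*

*(i) For a fixed problem, locally uniformly in $y$,*
$$\omega_y(\varepsilon)\asymp\begin{cases}\varepsilon^{1/2},&m=1,\\ (\varepsilon\log\frac1\varepsilon)^{1/2},&m=2,\\ \varepsilon^{2/(m+2)},&m\ge3.\end{cases}$$

*For (ii) and (iii), suppose that $m\ge\log(1/\varepsilon)$ and that $\sum_{j\le k}y_j^2\le Bk$ for all $k\le m$. The constants then depend only on $B$ and the assumed spectral bounds.*

*(ii) If $q_j\asymp j^{-\beta}$ with $\beta>1$, then*
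$$\omega_y(\varepsilon)\asymp q_{\lceil\log(1/\varepsilon)\rceil}\asymp\big(\log\tfrac1\varepsilon\big)^{-\beta}.$$

*(iii) If $q_j\asymp e^{-\beta j}$ with $\beta>0$, then*
$$\omega_y(\varepsilon)\asymp\exp\Big(-2\sqrt{\beta\log\tfrac1\varepsilon}\Big).$$

The condition on $y$ covers all noise-free data $Ax$ with $|x|\le1$. For large $B$, it also covers noisy data with high probability. Thus UCoS converges at each such datum uniformly in the number of sensors, but no power of the loss bounds the error uniformly. Faster spectral decay improves the guarantee, because it leaves fewer directions in which an error can hide.

**Remark 3.3.** Tuning the horizon $T\to\infty$ does not improve the rate in general. For a fixed problem and $\delta$ with nonzero posterior mean, even the exact network has error at least a constant times $u_0$ as $u_0\to0$. See Appendix B.3.

## 4 Convergence analysis beyond the average

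In this section the problem and $\delta$ are fixed, and $\mu$ is not a point mass.

### 4.1 Lipschitz networks

We now use the regularity, loss and metric of Schneider et al. (2025).

**Assumption 4.1.** The maps $r(\cdot,u)$, $0<u\le U$, have versions that are $L$-Lipschitz on $H$.

**Theorem 4.2.** *Let Assumption 4.1 hold, fix $y$, and let $u_0\le\varepsilon$. Take the supremum over networks that are $2L$-Lipschitz on $H$ at each time and satisfy $\mathcal L_H\le\varepsilon$. As $\varepsilon\to0$,*
$$\sup W_2^2(\mu_\delta^y,\hat\mu_\delta^y)\asymp\begin{cases}\varepsilon,&m=1,\\ \varepsilon\log\frac1\varepsilon,&m=2,\\ \varepsilon^{6/(m+4)},&m\ge3.\end{cases}$$
*For conditional networks whose error is $L$-Lipschitz in both the state and the data, the corresponding supremum is at least of order $\varepsilon^{2/(m+2)}$.*

The expectation over the data can therefore be dropped at no cost in the rate only for a single scalar measurement. In every rank, UCoS has a strictly better worst-case rate than the conditional method.

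### 4.2 A change of the data distribution

Suppose that the data encountered after training have law $\nu$. Its Newtonian energy is
$$I(\nu)=\iint k_m(\|y-y'\|_\Gamma)\,\nu(dy)\nu(dy'),$$
where $k_1=1$, $k_2(s)=\log(2+1/s)$, and $k_m(s)=s^{2-m}$ for $m\ge3$.

**Theorem 4.3.** *Let $u_0=0$. Uniformly over probability measures $\nu$ on a fixed compact set,*
$$\sup_{|r_\theta|\le2,\ \mathcal L(r_\theta)>0}\frac{\big(\int\mathrm{TV}(y)\,\nu(dy)\big)^2}{\mathcal L(r_\theta)}\asymp I(\nu).$$
*For conditional networks, a bound $\int\mathrm{TV}\,d\nu\lesssim\sqrt{\mathcal L}$ holds if and only if $\nu$ has a square-integrable density.*

Finite energy means that $\nu$ belongs to the Sobolev space of order $-1$, so UCoS gains exactly one derivative. Bounded pieces of hyperplanes carry measures of finite energy, whereas subspaces of codimension two do not (Mattila, 1995, Chapter 8). For example, the full rate can survive one sensor stuck at a constant value, but not two.

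## 5 Restoring the rate by restarts

The examples behind Theorem 3.1 act at high noise levels, before the trajectories have spread. The following sampler avoids those levels.

1. Draw $\zeta_{1/2}\sim\mathcal N(0,\frac12\mathcal C)$.
2. Repeat $N$ times: evolve by the equation in (1) from $u=\frac12$ to $u=1$, then reset $\zeta_{1/2}$ to $\frac12(\zeta_1+z)$, with a fresh $z\sim\mathcal N(0,\mathcal C)$.
3. Evolve from $u=\frac12$ to $U$ and return $\zeta_U/\lambda(\delta)$.

The reset is ordinary noising from $t=\log2$ to $t=\log3$. The forward model is used only to compute $b_y$.

**Theorem 5.1.** *If $|r_\theta|\le2$ and $\mathcal L(r_\theta)\le\varepsilon$, then for every $y$ the restarted sampler satisfies*
$$\mathrm{TV}(y)\lesssim(\sqrt e/2)^N+e^{\Phi_y(1/6)/2}\sqrt\varepsilon,$$
*with an absolute constant.*

In cases (ii) and (iii) of Corollary 3.2, $\Phi_y(1/6)$ is bounded uniformly in $m$. Hence $O(\log(1/\varepsilon))$ restarts improve those rates to $\sqrt\varepsilon$.

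## 6 Conclusion, limitations and future work

The averaged guarantee for UCoS extends to every measurement, and $\omega_y$ describes the price of this extension for the original sampler. Restarts remove the loss in rate.

The lower bounds concern what the training loss can certify. They do not assert that a particular optimizer produces the worst network. We work in continuous time with bounded priors, and the total variation upper bounds use the Cameron–Martin loss. The factor $e^{\Phi_y(1/6)/2}$ can be very large for informative data. We do not know how much of it is necessary for samplers that never evaluate the forward operator.

## A Auxiliary results

All constants in this appendix are absolute. Fix $y$. Let $\mathbb W$ be the measure under which $\zeta$ is a $\mathcal C$-Wiener process, and write $\|\cdot\|_p$ for its $L^p$ norms.

For a Borel drift with $|g|\le2$, put $g_u=g(b_y+\zeta_u,u)$. By Girsanov's theorem (Da Prato and Zabczyk, 2014, Chapter 10), the equation $d\zeta_u=g_u\,du+dW_u$ has a unique weak solution $\mathbb P^g$. It is Markov, and its density up to time $u$ is
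$$D_u^g=\exp\Big(\int_0^u\langle g_s,d\zeta_s\rangle-\frac12\int_0^u|g_s|^2ds\Big).$$
Comparing $(D^g)^p$ with the martingale $D^{pg}$ gives
$$\mathbb E_{\mathbb W}(D_u^g)^p\le e^{2p(p-1)u},\qquad p\notin(0,1).\tag{3}$$

Define
$$M_u^x=e^{\langle x,\zeta_u\rangle-u|x|^2/2},\qquad M_u=\int M_u^x\,\mu^y(dx),\qquad\mu_u(dx)=\frac{M_u^x}{M_u}\mu^y(dx).$$
The mean of $\mu_u$ is $r_u$, so $dM_u=M_u\langle r_u,d\zeta_u\rangle$ and $M=D^r$. In particular, $\mathbb P^r$ is the law of $uX+W_u$ with $X\sim\mu^y$.

### A.1 Comparison with the training distribution

**Lemma A.1.** *For every $y$ and $u>0$,*
$$\ell_u^y(\xi):=\frac{dP_u^y}{dP_u}(\xi)=\frac1{Z(y)}\prod_{j\le m}\Big(1+\frac{q_j}u\Big)^{1/2}\exp\left(-\frac{(\sqrt{q_j}\,\xi_j-(q_j+u)y_j)^2}{2u(q_j+u)}\right).$$

*Proof.* Let $\xi=b_Y+uX+W_u$. For $j\le m$, we have $\xi_j=(q_j+u)X_j+\sqrt{q_j}\,\eta_j+W_{u,j}$, and
$$Y_j-\frac{\sqrt{q_j}}{q_j+u}\xi_j=\frac{u\eta_j-\sqrt{q_j}\,W_{u,j}}{q_j+u}.$$
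These variables are independent centered Gaussians with variances $u/(q_j+u)$. They are independent of $(X,\xi)$, since they are uncorrelated with the Gaussian part of $\xi$.

Thus $Y$ has a Gaussian conditional density $p(y\mid\xi)$ given $(X,\xi)$, which does not involve $X$. For each $x$ and $y$,
$$p(y\mid x)\,P(d\xi\mid x,y)=p(y\mid\xi)\,P(d\xi\mid x).$$
Integrate against $\mu$ and divide by the density $(2\pi)^{-m/2}Z(y)$ of $(Y_j)_{j\le m}$. ∎

Write $\ell_u=\ell_u^y(b_y+\zeta_u)$. Its positive and negative moments are controlled by $\Phi_y$ at a rescaled time. This is why the constants in Theorem 3.1 do not depend on $m$.

**Lemma A.2.** *The function $\Phi_y$ is decreasing, and for every $p>-1$,*
$$\mathbb E_{\mathbb W}\,\ell_u^p\le\exp\Big(p\,\Phi_y\Big(\frac u{1+p}\Big)\Big).$$

*Proof.* Rewrite the definition as
$$\Phi_y(u)=\frac12\sum_j\left[\log\Big(1+\frac{q_j}u\Big)-\frac{q_j}{q_j+u}+\frac{q_jy_j^2}{q_j+u}\right]-\log\int e^{\langle x,b_y\rangle-\frac12\|Ax\|_\Gamma^2}\mu(dx).\tag{4}$$
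Each bracket is nonnegative and decreasing in $u$.

For a standard normal $\gamma$ and $pa>-1$,
$$\mathbb E\,e^{-\frac p2(\sqrt a\gamma-d)^2}=(1+pa)^{-1/2}\exp\Big(-\frac{pd^2}{2(1+pa)}\Big).\tag{5}$$
Apply this to Lemma A.1 with $a_j=q_j/(q_j+u)$ and $d_j=\sqrt{1-a_j}\,y_j$. For $u'=u/(1+p)$,
$$\frac{d_j^2}{1+pa_j}=\frac{u'y_j^2}{q_j+u'},\qquad1+\frac{q_j}{u'}=\Big(1+\frac{q_j}u\Big)(1+pa_j),\qquad\frac{q_j}{q_j+u'}=\frac{(1+p)a_j}{1+pa_j}.$$
Consequently,
$$\log\mathbb E_{\mathbb W}\ell_u^p-p\Phi_y(u')=\frac{1+p}2\sum_j\left[\frac{pa_j}{1+pa_j}-\log(1+pa_j)\right]\le0.\qquad∎$$

**Lemma A.3.** *Let $0<u\le1$, and let $\zeta'$ have density $\rho$ with respect to $\mathcal N(0,u\mathcal C)$. For every Borel $\phi\ge0$,*
$$\mathbb E\,\phi(b_y+\zeta')\lesssim\|\rho\|_8\,e^{\Phi_y(u/3)/2}\,\|\phi\|_{L^2(P_u)}.$$

*Proof.* Evaluating $\phi$ at $b_y+\zeta_u$, we have $\int\phi^2dP_u=\mathbb E_{\mathbb W}[\phi^2M_u/\ell_u]$. The Cauchy–Schwarz and Hölder inequalities give
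$$(\mathbb E_{\mathbb W}[\rho\phi])^2\le\|\phi\|_{L^2(P_u)}^2\,\mathbb E_{\mathbb W}[\rho^2\ell_u/M_u]\le\|\phi\|_{L^2(P_u)}^2\,\|\rho\|_8^2\,\|M_u^{-1}\|_4\,\|\ell_u\|_2.$$
Use (3) and Lemma A.2 with $p=2$. ∎

### A.2 Propagation of errors

A *test function* is a smooth $[0,1]$-valued function, with bounded derivatives, of finitely many variables $\langle w_i,\zeta\rangle$, where $w_i\in H_{\mathcal C}$. These functions determine the total variation distance. Let $S_sf(\zeta)=\mathbb Ef(\zeta+W_s)$, and let $\nabla$ be the gradient along $H_{\mathcal C}$.

**Lemma A.4.** *For a test function $f$, put*
$$F_u^x=S_{U-u}f(\zeta_u+(U-u)x),\qquad V_u=\int F_u^x\,\mu_u(dx),\qquad G_u=\int\big[(x-r_u)F_u^x+\nabla F_u^x\big]\mu_u(dx).$$
*Then $V_u=\mathbb E^r[f(\zeta_U)\mid\zeta_u]$, its gradient in $\zeta_u$ is $G_u$, and $|G_u|\le1$ for $u\le1$. For every drift with $|g|\le2$,*
$$\mathbb E^gf(\zeta_U)-\mathbb E^rf(\zeta_U)=\mathbb E^g\int_0^U\langle G_u,g_u-r_u\rangle\,du.\tag{6}$$

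*Proof.* Itô's formula gives $dF_u^x=\langle\nabla F_u^x,d\zeta_u-x\,du\rangle$, and hence
$$d(M_u^xF_u^x)=M_u^x\langle xF_u^x+\nabla F_u^x,d\zeta_u\rangle.$$
Integrate against $\mu^y$ by the stochastic Fubini theorem. The quotient rule then yields
$$dV_u=\langle G_u,d\zeta_u-r_u\,du\rangle.$$
The process $G$ is bounded and $V_U=f(\zeta_U)$. This proves the conditional expectation formula and (6). The gradient formula follows by differentiating the definition of $V_u$.

For a unit vector $w$, the covariance of $\langle w,x\rangle\in[-1,1]$ and $F^x_u\in[0,1]$ has modulus at most $\frac12$. Gaussian integration by parts, applied to $f-\frac12$, gives $|\nabla S_sf|\le1/(2\sqrt s)$. Since $U-u\ge1$, we obtain $|G_u|\le1$. ∎

**Lemma A.5.** *Let $|r_\theta|\le2$ and $v\in[\frac12,1]$. Start the equation $d\xi=g(\xi,u)\,du+dW$ from $\xi$ at time $v$. The terminal laws for $g=r$ and $g=r_\theta$ differ in total variation by at most $\psi_v(\xi)$, where*
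$$\int\psi_v^2\,dP_v\le\tfrac14\mathcal L(r_\theta).$$

*Proof.* By Girsanov's theorem and Pinsker's inequality, we may take
$$\psi_v(\xi)^2=\frac14\mathbb E_{\xi,v}\int_v^U|\Delta(\xi_u,u)|^2du,$$
with expectation along the exact dynamics. These dynamics do not involve $y$, and they carry $P_v^y$ to $P_u^y$ for every $y$. They therefore carry $P_v$ to $P_u$. ∎

The next lemma supplies all our lower bounds. It shows that the exact dynamics cannot undo a push in a fixed direction.

**Lemma A.6.** *Let $|w|=1$ and $\sigma^2=\operatorname{Var}_{\mu^y}\langle w,x\rangle>0$. Let $\phi(\xi,u)\in[0,1]$ vanish for $u>1$. Suppose that $h\ge0$ satisfies*
$$\mathbb W\big(\phi(b_y+\zeta_u,u)\ge h(u)\big)\ge\tfrac12,\qquad0<u\le1.$$
*Then one of the networks $r\pm\phi w$ satisfies*
$$\mathrm{TV}(y)\gtrsim\sigma^2\int_{u_0}^1h(u)\,du.$$
*If $u_0=0$, the plus sign works. If $w\in\mathcal C(H)$, the same bound holds for $\|\mathcal C^{-1}w\|_H\,W_2(\mu_\delta^y,\hat\mu_\delta^y)$.*

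*Proof.* Let $\mathsf N$ be the standard normal distribution function, and take $f(\zeta)=\mathsf N(\langle w,\zeta\rangle/\lambda(\delta))$. With $x_w=\langle w,x\rangle$,
$$F_u^x=\mathsf N\left(\frac{\langle w,\zeta_u\rangle+(U-u)x_w}{\sqrt{U^2+2U-u}}\right).$$
This increases in both $x_w$ and $\langle w,\zeta_u\rangle$, so $\langle G_u,w\rangle\ge0$ always.

Suppose that $u\le1$ and $|\langle w,\zeta_u\rangle|\le2$. Then the slope in $x_w\in[-1,1]$ is at least $\mathsf N'(2)/3$. Hence
$$\langle G_u,w\rangle\gtrsim\operatorname{Var}_{\mu_u}x_w=\frac1{2M_u^2}\iint(x_w-x'_w)^2M_u^xM_u^{x'}\mu^y(dx)\mu^y(dx').$$
Apply Jensen's inequality for the probability measure $(x_w-x_w')^2\,\mu^y\otimes\mu^y/(2\sigma^2)$. The right side is at least
$$\sigma^2M_u^{-2}e^{\langle p,\zeta_u\rangle-1},$$
where $p$ is the mean of $x+x'$ under that measure. In particular, $p$ is deterministic and $|p|\le2$.

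Let $g^\pm=\mathbf 1_{\{u\ge u_0\}}(r\pm\phi w)$. The variables $M_u$, $1/D_u^{g^\pm}$ and $e^{-\langle p,\zeta_u\rangle}$ have bounded $\mathbb W$-expectations. Also, $\mathbb W(|\langle w,\zeta_u\rangle|>2)<0.05$. For each sign, Markov's inequality therefore gives
$$D_u^{g^\pm}\langle G_u,w\rangle\gtrsim\sigma^2$$
with $\mathbb W$-probability at least $\frac34$. Intersecting with $\{\phi\ge h(u)\}$, we obtain
$$\mathbb E^{g^\pm}[\phi\langle G_u,w\rangle]\gtrsim\sigma^2h(u).$$

If $u_0=0$, apply (6) to $g^+$. Otherwise subtract the identities (6) for $g^+$ and $g^-$. Their contributions from $[0,u_0]$ cancel, so
$$\mathbb E^{g^+}f-\mathbb E^{g^-}f\gtrsim\sigma^2\int_{u_0}^1h.$$
One of these expectations differs from $\mathbb E^rf$ by at least half this amount. Finally, as a function of the output, $f$ is $\|\mathcal C^{-1}w\|_H$-Lipschitz on $H$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

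**Upper bound.** It suffices to bound the error by a constant times $u_0+a+(\varepsilon\int_a^1e^{\Phi_y})^{1/2}$ for each $a$. This is trivial for $a>\frac16$, so assume $a\le\frac16$.

Let $g$ be the drift in (1). Let $\tilde g$ equal $g$ up to time $1$ and $r$ afterwards. By (3), Lemma A.3 applies to the marginals of $\mathbb P^g$ up to time $1$ with $\|\rho\|_8\lesssim1$.

By Lemma A.4, the terminal laws for $\tilde g$ and $r$ differ by at most $\mathbb E^g\int_0^1|g_u-r_u|\,du$. Use $|g-r|\le3$ before time $a'=\max(u_0,3a)$, and Lemma A.3 afterwards. Up to a constant, this gives
$$a'+\int_{a'}^1e^{\Phi_y(u/3)/2}\|\Delta(\cdot,u)\|_{L^2(P_u)}du\lesssim u_0+a+\Big(\varepsilon\int_a^{1/3}e^{\Phi_y}\Big)^{1/2}.$$

By Lemmas A.5 and A.3, the terminal laws for $g$ and $\tilde g$ differ by at most
$$\mathbb E^g\psi_1(b_y+\zeta_1)\lesssim\big(\varepsilon e^{\Phi_y(1/3)}\big)^{1/2}\le\Big(6\varepsilon\int_a^{1/3}e^{\Phi_y}\Big)^{1/2}.$$
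The last step uses the monotonicity of $\Phi_y$. The triangle inequality completes the upper bound.

**Choice of a time profile.** We construct $k:(0,1]\to[0,1]$ such that
$$\int_0^1k^2e^{-\Phi_y}\le\varepsilon,\qquad\int_0^1k\ge\tfrac12\omega_y(\varepsilon).\tag{7}$$
If $\int_0^1e^{-\Phi_y}\le\varepsilon$, take $k=1$, noting that $\omega_y\le1$.

Otherwise take $k=\min(1,\tau e^{\Phi_y})$, where $\tau>0$ is chosen by continuity to give equality in the first condition. Since $\Phi_y$ is decreasing and tends to infinity at zero, $\{k=1\}=(0,a]$ for some $a>0$. Put $J=\int_a^1e^{\Phi_y}$. Then
$$\int k=a+\tau J,\qquad\varepsilon=\int k\cdot ke^{-\Phi_y}\le\tau\int k.$$
Thus $\varepsilon J\le(\int k)^2$, and $\omega_y(\varepsilon)\le a+\sqrt{\varepsilon J}\le2\int k$.

**Lower bound.** Set $h(u)=\frac12k(2u)$ for $u\le\frac12$, and $h(u)=0$ otherwise. Define
$$\phi(\xi,u)=h(u)\,\mathbf 1\big\{\ell_u^y(\xi)\ge\tfrac14e^{\Phi_y(2u)}\big\}.$$
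Since $\int\ell_u^y\,dP_u=1$, Markov's inequality gives, for every unit vector $w$,
$$\mathcal L(r\pm\phi w)\le4\int_0^{1/2}h(u)^2e^{-\Phi_y(2u)}du\le\varepsilon.$$
On the other hand, Lemma A.2 with $p=-\frac12$ and Markov's inequality give
$$\mathbb W\big(\ell_u<\tfrac14e^{\Phi_y(2u)}\big)\le\tfrac12.$$
Lemma A.6 therefore applies. By (7), $\int_{u_0}^1h\ge\omega_y(\varepsilon)/8-u_0$. Take the supremum over $w$. ∎

### B.2 Proof of Corollary 3.2

For (i), $e^{\Phi_y(u)}\asymp u^{-m/2}$ on $(0,1]$. For $a\le\frac12$, its integral over $[a,1]$ has order $1$, $\log(1/a)$ or $a^{1-m/2}$ in the three cases. Minimizing over $a$ gives the stated rates.

For the other parts, monotonicity gives
$$\omega_y(\varepsilon)\le a+\big(\varepsilon e^{\Phi_y(a)}\big)^{1/2},\qquad\omega_y(\varepsilon)\ge a\quad\text{if }a\le\tfrac12\text{ and }\varepsilon e^{\Phi_y(2a)}\ge a.\tag{8}$$
For the second inequality, any cutoff below $a$ leaves $[a,2a]$ inside the integral defining $\omega_y$.

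Summation by parts shows that $\sum_j t_jy_j^2\le B\sum_j t_j$ for every nonnegative decreasing sequence $(t_j)$. In particular, $|b_y|=O(1)$, so the last term in (4) is $O(1)$. Put $n=\lceil\log(1/\varepsilon)\rceil\le m$.

In case (ii), (4) gives, for $u\le1$,
$$\Phi_y(u)\lesssim1+\sum_j\log(1+q_j/u)\lesssim u^{-1/\beta}.$$
Take $a=Dn^{-\beta}$ with $D$ large. Then $\Phi_y(a)\le n/2$, and (8) gives the upper bound. For the lower bound take $a=q_n/200$. At $u=2a$, each of the first $n$ brackets in (4) exceeds $3$, and the others are nonnegative. Thus $\Phi_y(2a)\ge n$ for large $n$, and (8) applies.

In case (iii), for $0\le s\le\beta m$, (4) gives
$$\Phi_y(e^{-s})=\frac12\sum_j(s-\beta j)_++O(1+s)=\frac{s^2}{4\beta}+O(1+s).$$
Apply (8) with $\log(1/a)=2\sqrt{\beta n}-D$ for the upper bound and with $\log(1/a)=2\sqrt{\beta n}+D$ for the lower bound. For a sufficiently large constant $D$, these choices give $\varepsilon e^{\Phi_y(a)}\le a^2$ and $\varepsilon e^{\Phi_y(2a)}\ge1$, respectively. ∎

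### B.3 Proof of Remark 3.3

Let $\bar x\ne0$ be the posterior mean. Use the test function of Lemma A.6 with $w=\bar x/|\bar x|$. For $r_\theta=r$, identity (6) and bounded convergence give
$$\mathbb E^gf-\mathbb E^rf=-u_0\big(\langle G_0,\bar x\rangle+o(1)\big).$$
The covariance term in $\langle G_0,w\rangle$ is nonnegative, and its gradient term is strictly positive. ∎

## C Proofs for Section 4

Constants may now depend on the problem, $\delta$, $L$ and a compact set containing the data. Fix a unit vector $w\in\mathcal C(H)$ for which $\langle w,X\rangle$ is not constant. Its posterior variance is continuous and positive in $y$, hence bounded below on compact sets.

Write $|\zeta|_m^2=\sum_{j\le m}\zeta_j^2$. Markov's inequality gives
$$\mathbb W(|\zeta_u|_m^2\le2mu)\ge\tfrac12.\tag{9}$$

### C.1 Proof of Theorem 4.2

**Upper bound.** Drive the exact and approximate equations with the same Wiener process. The Grönwall and Minkowski inequalities give
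$$W_2(\mu_\delta^y,\hat\mu_\delta^y)\lesssim u_0+\int_{u_0}^U\|\Delta(\cdot,u)\|_{L^2(P_u^y;H)}\,du.\tag{10}$$
Let $E(u)=\|\Delta(\cdot,u)\|_{L^2(P_u;H)}$. Lemma A.1 bounds the integrand by a constant times $u^{-m/4}E(u)$.

For a second bound, draw $X\sim\mu^y$ and, independently, $y'$ uniformly from the ball of radius $\varrho\le1$ about $y$. Since $AX$ is bounded, the law of $(X,y')$ has density $O(\varrho^{-m})$ with respect to the joint law of the unknown and the data. Also, $\Delta$ is $3L$-Lipschitz and $\|b_{y'}-b_y\|_H\lesssim\varrho$. The integrand in (10) is therefore at most a constant times $\varrho+\varrho^{-m/2}E(u)$.

Use the second bound for $u\le\varrho^2$ and the first afterwards. Cauchy–Schwarz gives
$$W_2\lesssim u_0+\varrho^3+(\varepsilon\varrho^{2-m})^{1/2}+\Big(\varepsilon\int_{\varrho^2}^Uu^{-m/2}du\Big)^{1/2}.$$
The choice $\varrho=\varepsilon^{1/(m+4)}$ proves all three upper bounds.

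**Lower bound.** Let $\chi(s)=\min(1,(2-s)_+)$ and
$$\phi(\xi,u)=h(u)\,\chi\big(|\xi-b_y|_m/\sqrt{2mu}\big).$$
Its Lipschitz constant on $H$ is $O(h(u)/\sqrt u)$. The first $m$ coordinates under $P_u$ have density at most $\prod_j(2\pi q_j)^{-1/2}$. Hence
$$\mathcal L_H(r\pm\phi w)\lesssim\int h(u)^2u^{m/2}du.$$
Choose
$$h(u)=\begin{cases}c\sqrt\varepsilon\,\mathbf 1_{[1/2,1]}(u),&m=1,\\ c\,(\varepsilon/\log\frac1\varepsilon)^{1/2}\,u^{-1}\mathbf 1_{[\varepsilon^{1/3},1]}(u),&m=2,\\ c\sqrt u\,\mathbf 1_{[a/2,a]}(u),\quad a=\varepsilon^{2/(m+4)},&m\ge3.\end{cases}$$
For a small constant $c$, both networks are $2L$-Lipschitz and have loss at most $\varepsilon$. For small $\varepsilon$, the support of $h$ lies above $u_0$. The integrals of $h$ have orders $\sqrt\varepsilon$, $\sqrt{\varepsilon\log(1/\varepsilon)}$ and $\varepsilon^{3/(m+4)}$. Apply Lemma A.6 with (9).

**Conditional networks.** At the datum $y'$, add the error
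$$\pm c\,(\varrho-\|y'-y\|_\Gamma)_+\mathbf 1_{\{u\le1\}}w.$$
The loss is $O(c^2\varrho^{m+2})$. At $y'=y$, Lemma A.6 gives $W_2\gtrsim\varrho$ for one sign. Take $\varrho=\varepsilon^{1/(m+2)}$. ∎

### C.2 Proof of Theorem 4.3

Put
$$I_u=u^{-m/2}\iint e^{-\|y-y'\|_\Gamma^2/u}\,\nu(dy)\nu(dy').$$
Integration in $u$ gives $\int_0^1I_u\,du\asymp I(\nu)$.

Multiplying the exponent by any fixed positive constant changes $I_u$ by at most a constant factor. Indeed, partition the data space into cubes $Q$ of side $\sqrt u$. Each such expression is comparable to $u^{-m/2}\sum_Q\nu(Q)^2$. The lower bound comes from pairs in the same cube, and the upper bound from $2\nu(Q)\nu(Q')\le\nu(Q)^2+\nu(Q')^2$.

For $\xi=b_y+\zeta_u$, the expression squared in the formula for $\ell_u^{y'}(\xi)$ is $q_j(y_j-y_j')+\sqrt{q_j}\,\zeta_{u,j}-uy_j'$. Thus, for $u\le1$ and suitable $c,c'>0$, identity (5) gives
$$\|\ell_u^{y'}(b_y+\zeta_u)\|_2\lesssim u^{-m/2}e^{-c\|y-y'\|_\Gamma^2/u},\tag{11}$$
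while on the event in (9),
$$\ell_u^{y'}(b_y+\zeta_u)\gtrsim u^{-m/2}e^{-c'\|y-y'\|_\Gamma^2/u}.\tag{12}$$
Let $\bar\ell_u=\int\ell_u^{y'}\nu(dy')$. Inside $\mathbb E_{\mathbb W}$ below, functions are evaluated at $b_y+\zeta_u$, and $M_u$ and $D_u^g$ depend on $y$.

**Upper bound.** For $\phi\ge0$,
$$\int\phi^2dP_u=\int\mathbb E_{\mathbb W}[\phi^2M_u/\bar\ell_u]\,\nu(dy).$$
By Hölder's and Minkowski's inequalities, (3) and (11),
$$\int\mathbb E_{\mathbb W}[(D_u^g)^2\bar\ell_u/M_u]\,\nu(dy)\lesssim I_u.$$
Cauchy–Schwarz therefore gives
$$\int\mathbb E^g\phi(b_y+\zeta_u)\,\nu(dy)\lesssim I_u^{1/2}\|\phi\|_{L^2(P_u)}.$$
Split the sampler at time $1$ as in Appendix B.1, and apply this inequality to $|\Delta|$ and $\psi_1$. Since $I_1\le1\lesssim I(\nu)$,
$$\int\mathrm{TV}\,d\nu\lesssim\int_0^1I_u^{1/2}\|\Delta(\cdot,u)\|_{L^2(P_u)}du+\sqrt{I_1\mathcal L}\lesssim\sqrt{I(\nu)\mathcal L}.$$

**Lower bound.** Fix $a\in(0,1)$. Take $\phi=\tau\bar\ell_u\mathbf 1_{[a,1]}(u)$, with $\tau>0$ small enough that $\phi\le1$. By (3) and (11),
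$$\int\bar\ell_u^2\,dP_u=\int\mathbb E_{\mathbb W}[M_u\bar\ell_u]\,\nu(dy)\lesssim I_u.$$
Hence $\mathcal L(r+\phi w)\lesssim\tau^2\int_a^1I_u\,du$. Apply Lemma A.6 at each $y$, using (9) and (12), and integrate. This gives
$$\int\mathrm{TV}\,d\nu\gtrsim\tau\int_a^1I_u\,du.$$
The supremum in the theorem is therefore at least a constant times $\int_a^1I_u\,du$. Let $a\to0$.

**Conditional networks.** Let $\pi$ be the law of $Y$. Its density is bounded above and below on compact sets. If $d\nu/d\pi\in L^2(\pi)$, the claim follows from Cauchy–Schwarz and (2), which also holds for conditional networks.

Conversely, use errors $\phi(y)\mathbf 1_{\{u\le1\}}w$. The assumed bound and Lemma A.6 imply $\int\phi\,d\nu\lesssim\|\phi\|_{L^2(\pi)}$ for every Borel $\phi$ with values in $[0,1]$. By homogeneity and duality, $\nu$ has a density in $L^2(\pi)$. ∎

## D Proof of Theorem 5.1

**Uniform density bounds.** Let $\rho_n$ be the density of the state after $n$ resets with respect to $\mathcal N(0,\frac12\mathcal C)$, so that $\rho_0=1$. Let $\rho_{n,u}$ be its density with respect to $\mathcal N(0,u\mathcal C)$ during the next pass. Applying (3) conditionally on the starting point gives, for $p\in\{5,9\}$,
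$$\|\rho_{n,u}\|_p\lesssim\|\rho_n\|_p,\qquad\tfrac12\le u\le1.$$

The reset kernel is the conditional law of $W_{1/2}$ given $W_1$. Therefore
$$\rho_{n+1}(W_{1/2})=\mathbb E[\rho_{n,1}(W_1)\mid W_{1/2}].$$
Nelson's inequality (1973) states that conditional expectation between Gaussian vectors with coordinatewise correlation $\varrho$ is a contraction from $L^{p'}$ to $L^p$, for $1<p'\le p$, whenever $\varrho^2\le(p'-1)/(p-1)$. Here $\varrho^2=\frac12$. Together with interpolation and $\|\rho_n\|_1=1$, this gives
$$\|\rho_{n+1}\|_9\le\|\rho_{n,1}\|_5\lesssim\|\rho_n\|_5\le\|\rho_n\|_9^{9/10}.$$
Thus all the densities $\rho_{n,u}$ have uniformly bounded $L^9$ norms, and Lemma A.3 applies in every pass.

**Contraction.** Start a comparison chain at $\zeta^*_{1/2}=\zeta_{1/2}+X/2$, with $X\sim\mu^y$ independent of the sampler. Give it the exact drift $r$, the same Wiener increments and the same reset variables. It can be solved pathwise because $r$ is bounded and Lipschitz along $H_{\mathcal C}$. Each pass followed by a reset preserves its law, which is that of $X/2+W_{1/2}$.

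Let $d_n=\mathbb E|\zeta_{1/2}-\zeta_{1/2}^*|$ after $n$ resets, and put $\theta=e^{\Phi_y(1/6)/2}\sqrt\varepsilon$. Then $d_0\le\frac12$. Grönwall's inequality contributes a factor $\sqrt e$ during a pass, and a reset halves the difference. Hence
$$d_{n+1}\le\frac{\sqrt e}2\left(d_n+\int_{1/2}^1\mathbb E|\Delta(b_y+\zeta_u,u)|\,du\right).$$
The integral is $O(\theta)$ by Lemma A.3. Since $\sqrt e/2<1$,
$$d_N\lesssim(\sqrt e/2)^N+\theta.$$

**The final pass.** By Lemmas A.5 and A.3, replacing $r_\theta$ with $r$ in the final pass changes the output law by $O(\theta)$ in total variation. By Lemma A.4, $V_{1/2}$ is $1$-Lipschitz along $H_{\mathcal C}$ for every test function. Replacing the starting state with $\zeta^*_{1/2}$ therefore changes the output law by at most $d_N$. After both replacements, the output has law $\mu_\delta^y$. ∎
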